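# How Slow Is the Last Iterate? Lower and Upper Bounds for Cocoercive Variational Inequalities with Relative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For cocoercive variational inequalities with relative noise, Antonakopoulos et al. proved that three first-order methods converge at rate $\mathcal O(1/T)$ after averaging, and that their last iterates converge almost surely. We study how far the second guarantee can be improved. For dual averaging with constant step-size $\gamma$, cocoercivity constant $\beta$ and relative variance $c$, the answer depends on $\rho=c\gamma/(2\beta-\gamma)\in(0,1)$ through the root $\kappa\in(0,1)$ of
$$\rho\,\sup_{y>0}\int_0^1 y\,e^{-y(1-s)}s^{-\kappa}\,ds=1 .$$
We construct problems in dimension $2T$ on which the $T$-th iterate has squared residual at least $T^{-\kappa-o(1)}$ and gap at least $T^{-\kappa/(1+\kappa)-o(1)}$. Both exponents are exact over affine operators for every $\rho\in(0,1)$, and over all cocoercive operators when $\rho\ge\rho_0\approx0.778$. For nonlinear operators and $\rho<\rho_0$ we prove upper bounds with an explicit exponent that is numerically close to $\kappa$, but we do not close the gap. Finally, for suitable $\beta$ and $c$, the adaptive versions of all three methods have no last-iterate rate at all, even on a fixed one-dimensional problem.

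## 1 Introduction

We consider the unconstrained variational inequality
$$\text{find }x^*\in\mathbb R^d\text{ with }A(x^*)=0,\tag{VI}$$
for an operator $A$ that is $\beta$-cocoercive:
$$\langle A(x)-A(y),x-y\rangle\ge\beta\|A(x)-A(y)\|^2\qquad\text{for all }x,y\in\mathbb R^d.\tag{CC}$$
The operator is observed through an unbiased oracle whose variance at $x$ is at most $c\|A(x)\|^2$. This is Polyak's relative noise model [2].

Antonakopoulos, Pethick, Kavis, Mertikopoulos and Cevher [1] showed that such noise does not affect the order of convergence of averaged iterates. Dual averaging, dual extrapolation and optimistic dual averaging all attain an $\mathcal O(1/T)$ gap, with either a constant or an adaptive step-size. For the iterates themselves, which are the actions played when (VI) describes a game, they prove convergence without a rate. Without noise, constant-step dual averaging has squared residual $\mathcal O(1/T)$ at its last iterate. This suggests two questions:

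1. *Does the last iterate keep its noiseless rate under relative noise, and if not, what is its rate?*
2. *Can the convergence of the adaptive methods be given any rate?*

**Contributions and related work.** Our answers are as follows.

1. Every positive noise level lowers the exponent of constant-step dual averaging. We give a lower bound with an explicit exponent $\kappa(\rho)<1$ throughout the stable range $0<\rho<1$ (Theorem 1).
2. This exponent is exact for affine operators. It is also exact for arbitrary cocoercive operators when $\rho\ge\rho_0$. For $\rho<\rho_0$, our nonlinear upper bound has an exponent $\tilde\kappa(\rho)\in[1/2,\kappa(\rho)]$ (Theorem 2).
3. For suitable $\beta$ and $c$, the residuals of each adaptive method can follow any square-summable sequence whose consecutive ratios tend to one (Theorem 3).

| Method | Operators | Squared residual | Gap |
|---|---|---|---|
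| Constant-step DA, $0<\rho<1$ | affine | $T^{-\kappa}$ | $T^{-\kappa/(1+\kappa)}$ |
| Constant-step DA, $\rho_0\le\rho<1$ | all | $T^{-\kappa}$ | $T^{-\kappa/(1+\kappa)}$ |
| Constant-step DA, $0<\rho<\rho_0$ | all | between $T^{-\kappa}$ and $T^{-\tilde\kappa}$ | between $T^{-\kappa/(1+\kappa)}$ and $T^{-\tilde\kappa/(1+\tilde\kappa)}$ |
| Adaptive DA, DE, OptDA, suitable $\beta,c$ | $d=1$ | no rate | no rate |

**Table 1:** Worst-case last-iterate rates under cocoercivity and relative noise, up to factors $T^{o(1)}$.

The closest earlier rates are those of Lin et al. [3], which require the relative noise level to vanish over time. Chandak et al. [4] treat noise that does not vanish at the solution. Tamizholi et al. [5] prove nearly optimal residual bounds under three second-moment conditions, and under one of them they recover the noiseless rates for the step-sizes they consider. Theorem 1 rules out the noiseless rate when both the step-size and the relative noise level are constant.

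For minimization with smooth convex sample losses, upper bounds with step-dependent exponents appear in [6, 7], and [8] gives near-optimal bounds in the interpolation regime. For quadratics in that regime, Dereziński and Dong [9] prove an $\mathcal O(T^{-3/4})$ rate at the greedy step-size. Ou and Wang [10] rule out a universal last-iterate rate for AdaGrad by injecting noise at a minimizer, which the relative model forbids.

We borrow three ideas. Rotations are the known worst case for deterministic averaged iterations [11]. Reducing a linear stochastic iteration to a scalar recursion is standard for least squares [9, 12]. Step 4 of Appendix C.1 is an elementary form of the Lax–Nirenberg inequality [13]. Our main new tool is the nonlinear upper bound, which compares two conditionally independent runs at time lags of order $\sqrt T$ and reduces the rate to a one-variable differential inequality.

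## 2 Problem setup and preliminaries

**Instances.** An *instance* consists of a dimension $d$, an operator satisfying (CC), a solution $x^*$ with $\|x^*\|\le1$, and a measurable oracle $g(x;\omega)$. The oracle is called with i.i.d. seeds $\omega$ and satisfies, for a fixed $c>0$,
$$\mathbb E\,g(x;\omega)=A(x),\qquad \mathbb E\|g(x;\omega)-A(x)\|^2\le c\|A(x)\|^2 .$$
In [1] the oracle is also assumed to be bounded. Our upper bounds do not use this assumption, and our lower bounds hold under it.

**Merit functions.** We use the squared residual $\|A(\hat x)\|^2$ and the restricted gap
$$\operatorname{Gap}(\hat x)=\sup_{\|x-x^*\|\le1}\langle A(x),\hat x-x\rangle .$$

## 3 The methods

### 3.1 The template

The methods of [1] start from $X_1=Y_1=0$ and iterate
$$X_{t+1/2}=X_t-\gamma_tV_t,\qquad Y_{t+1}=Y_t-V_{t+1/2},\qquad X_{t+1}=\gamma_{t+1}Y_{t+1},$$
where $V_{t+1/2}$ is the oracle's answer at $X_{t+1/2}$. The three methods differ in the choice of $V_t$:

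- Dual averaging (DA) takes $V_t=0$.
- Dual extrapolation (DE) takes the oracle's answer at $X_t$.
- Optimistic dual averaging (OptDA) takes $V_t=V_{t-1/2}$, with $V_1=0$.

The adaptive step-size is
$$\gamma_t=\Big(1+\sum_{j<t}\|V_j-V_{j+1/2}\|^2\Big)^{-1/2}.\tag{Adapt}$$

### 3.2 Two energy inequalities

Until Section 5 we consider DA with a constant step-size $\gamma<2\beta$. Put
$$\nu=2\beta/\gamma-1,\qquad\rho=c/\nu,$$
and assume $\rho<1$. Write $x_t=X_t-x^*$, $a(x)=\gamma A(x^*+x)$ and $\Phi(x)=x-a(x)$. Then (CC) is equivalent to
$$\|\Phi(x)-\Phi(y)\|^2\le\|x-y\|^2-\nu\|a(x)-a(y)\|^2.\tag{1}$$
Let $\mathbb E_t$ denote expectation given the seeds that determine $x_t$. With $a_t=a(x_t)$, the method reads
$$x_{t+1}=x_t-a_t+w_t,\qquad \mathbb E_tw_t=0,\qquad\mathbb E_t\|w_t\|^2\le c\|a_t\|^2 .$$
We set $r_t=\mathbb E\|a_t\|^2$. The first inequality compares the method with its noiseless continuation.

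**Proposition 1.** *We have $\mathbb E\|x_t\|^2\le1$ and $\sum_tr_t\le1/(\nu-c)$. Moreover, if $s\le t$ and $z_t=\Phi^{t-s}(x_s)$, then*
$$\|a(z_t)\|\le\|a_s\|,\qquad \mathbb E\|x_t-z_t\|^2\le c\sum_{u=s}^{t-1}r_u,\qquad \sum_{u=s}^tr_u\le\frac{t-s+1}{(1-\sqrt\rho)^2}\,r_s.\tag{2}$$

Summability of $r_t$ is the property behind the ergodic $\mathcal O(1/T)$ rate in [1]. To find the last-iterate exponent we also need to compare different times. Define
$$D_t(h)=\tfrac12\mathbb E\|x_{t+h}-x_t\|^2,\qquad G_t(h)=\mathbb E\langle a_t,a_{t+h}\rangle,$$
$$C^x_s(t,t')=\mathbb E\langle x_t-\mathbb E_sx_t,\;x_{t'}-\mathbb E_sx_{t'}\rangle,$$
and define $C^a_s$ in the same way from the sequence $(a_t)$.

**Proposition 2.** *For all $s\le t$ and $h\ge0$,*
$$D_t(h)-D_s(h)+C_s^x(t,t+h)\le\sum_{u=s}^{t-1}\Big[\frac{c-\nu}2(r_u+r_{u+h})+\nu G_u(h)-\nu C^a_s(u,u+h)\Big].\tag{3}$$
*In particular,*
$$C_s^x(t,t)\le c\sum_{u=s}^{t-1}r_u.\tag{4}$$

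Both propositions are proved in Appendix A.

## 4 Non-adaptive analysis

In this section, constants may depend on $\beta,\gamma,c$ and the exponents, but not on $T$, the dimension or the instance.

### 4.1 The lower bound

For $\alpha\in[0,1)$ let
$$q_\alpha(y)=\int_0^1y\,e^{-y(1-s)}s^{-\alpha}\,ds,\qquad M(\alpha)=\sup_{y>0}q_\alpha(y).$$
The function $M$ is a continuous increasing bijection from $[0,1)$ onto $[1,\infty)$ (Lemma B.1). We can therefore define $\kappa=\kappa(\rho)$ and $\rho_0$ by
$$\rho\,M(\kappa)=1,\qquad\rho_0=1/M(1/2).$$
Thus $\rho\ge\rho_0$ is equivalent to $\kappa\le1/2$.

**Theorem 1.** *Let $0<\rho<1$ and $\alpha\in(\kappa(\rho),1)$. There is $C>0$ such that, for every large $T$, some instance in dimension $2T$ satisfies*
$$\|A(X_T)\|^2\ge C\,T^{-\alpha},\qquad\operatorname{Gap}(X_T)\ge C\,T^{-\alpha/(1+\alpha)}$$
*on every sample path of constant-step DA. One may require either that $A$ is affine or that the oracle is bounded.*

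When $n$ steps remain, the oracle sends its noise into a slowly rotating plane, which releases that energy over roughly $n$ steps. The released energy appears as residual, and so permits more noise. The equation defining $\kappa$ says that the profile $r_{T-n}\propto n^{\kappa-1}$ reproduces itself under this feedback. The proof is in Appendix B.

### 4.2 The upper bounds

Fix $T$ and let $S(n)=\sum_{t=T-n+1}^Tr_t$. We bound $S$ by means of the differential operator
$$\mathcal L_\alpha q(y)=q'(y)+(1-\alpha/y)\,q(y).$$

**Proposition 3.** *Let $\alpha\in(0,1)$ and*
$$q(y)=\int_0^\infty k(v)\big(1-\cos(v\sqrt y)\big)\,dv,\qquad k\ge0,\qquad\int_0^\infty(1+v^2)k(v)\,dv<\infty.\tag{5}$$
*Suppose that $\inf_{y>0}\mathcal L_\alpha q(y)>\rho\sup_{y>0}q(y)$. Then for every $\alpha'\in(0,\alpha)$ there is $C$ such that every instance satisfies $S(n)\le C(n/T)^{\alpha'}$ for all $1\le n\le T$.*

The function $k$ supplies the multipliers of the inequalities (3), which is why it must be nonnegative. The next result provides suitable functions $q$.

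For $\alpha<1/2$ put $\tilde q_\alpha=q_\alpha$. For $\alpha\in[1/2,1)$ put
$$b=\frac{2+\alpha}{4-3\alpha},\qquad\eta=\frac{3(4-3\alpha)}{2(2-\alpha)(3-\alpha)},\qquad \tilde q_\alpha(y)=\frac{\mathbb E\big[1-\cos\sqrt{4\eta\Gamma y}\,\big]}{2\eta b(1-\alpha)},\tag{6}$$
where $\Gamma$ has the gamma distribution with shape $b$ and scale $1$.

**Proposition 4.** *For every $\alpha\in(0,1)$, the function $\tilde q_\alpha$ has the form (5) and satisfies $\mathcal L_\alpha\tilde q_\alpha\ge1$. Moreover, $\tilde q_{1/2}=q_{1/2}$.*

Define $\tilde M(\alpha)=\sup_y\tilde q_\alpha(y)$ and $\tilde\kappa(\rho)=\sup\{\alpha\in(0,1):\rho\tilde M(\alpha)<1\}$.

**Theorem 2.** *Let $0<\rho<1$ and $0<\alpha<\tilde\kappa(\rho)$. On every instance, constant-step DA satisfies*
$$\mathbb E\|A(X_T)\|^2=\mathcal O(T^{-\alpha}),\qquad\mathbb E\operatorname{Gap}(X_T)=\mathcal O(T^{-\alpha/(1+\alpha)}).$$
*For affine operators the same bounds hold for all $0<\alpha<\kappa(\rho)$. Finally,*
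$$\min\{\kappa,1/2\}\le\tilde\kappa\le\kappa .$$

The proofs are in Appendix C. Combining the two theorems gives the exact exponents.

**Corollary 1.** *If $\rho_0\le\rho<1$, then constant-step DA satisfies*
$$\sup_{\text{instances}}\mathbb E\|A(X_T)\|^2=T^{-\kappa+o(1)},\qquad \sup_{\text{instances}}\mathbb E\operatorname{Gap}(X_T)=T^{-\kappa/(1+\kappa)+o(1)}.$$
*If the suprema are restricted to affine operators, this holds for all $0<\rho<1$.*

## 5 Adaptive analysis

The rule (Adapt) is meant for unknown $\beta$ and $c$, so its initial value $\gamma_1=1$ may lie outside the stable range. The step-size decreases only as squared oracle differences accumulate. If their sum stays small, the step-size remains unstable, and the oracle can steer the residual forever.

**Theorem 3.** *Run one of the following methods with (Adapt):*

- *DA, with any $\beta,c$ such that $1<2\beta<1+c$;*
- *DE or OptDA, with $\beta=10$ and $c=4900$.*

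*Let $\pi_t>0$ satisfy $\sum_t\pi_t^2<\infty$ and $\pi_{t+1}/\pi_t\to1$. There is a one-dimensional instance with a bounded oracle, and a constant $C$, such that on every sample path*
$$C^{-1}\pi_t\le|A(X_t)|\le C\pi_t\quad\text{and}\quad\operatorname{Gap}(X_t)=\tfrac\beta4|A(X_t)|^2\qquad\text{for all }t.$$
*In particular, for every positive sequence $\varepsilon_t\to0$ there is such an instance with $\limsup_t|A(X_t)|/\varepsilon_t=\infty$ on every path and $\limsup_t\mathbb E|A(X_t)|/\varepsilon_t=\infty$.*

For DA, the condition on $\beta$ and $c$ says that the initial step-size has $\rho>1$. The convergence proof of [1] rests on the square-summability of the residuals, and Theorem 3 shows that it cannot be strengthened to any pointwise rate. The oracle we construct is an irregular function of the query point, as the model allows. The proof is in Appendix D.

## 6 Numerical values

The following rounded values come from the power series of $q_\alpha$ and $\tilde q_\alpha$. They are illustrative and are not used in any proof.

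| Exponent $\alpha$ | 0.9 | 0.75 | 0.6 | 0.5 | 0.25 |
|---|---|---|---|---|---|
| Attained for $\rho$ below $1/\tilde M(\alpha)$ | 0.238 | 0.501 | 0.686 | 0.778 | 0.929 |
| Fails for $\rho$ above $1/M(\alpha)$ | 0.239 | 0.503 | 0.687 | 0.778 | 0.929 |

## 7 Concluding remarks

Relative noise preserves the rate of the averaged iterate, but it costs the last iterate of constant-step DA a power of $T$. We have identified that power for affine operators, and for all cocoercive operators when $\rho\ge\rho_0$. We do not know whether nonlinear operators are strictly worse than affine ones when $\rho<\rho_0$. We have also not determined the exponents of constant-step DE and OptDA.

## A Energy inequalities

*Proof of Proposition 1.* Taking $y=0$ in (1) gives $\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2-(\nu-c)r_t$, which proves the first two claims.

Since $\Phi$ is nonexpansive, $\|a(z_t)\|=\|z_t-z_{t+1}\|$ is nonincreasing. Applying (1) to the pairs $(x_u,z_u)$ and summing gives
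$$\mathbb E\|x_t-z_t\|^2+\nu\sum_{u=s}^{t-1}\mathbb E\|a_u-a(z_u)\|^2\le c\sum_{u=s}^{t-1}r_u .$$
This contains the second bound in (2). Now use it with $t+1$ in place of $t$, and put $R=\sum_{u=s}^tr_u$. The triangle inequality gives $\sqrt R\le\sqrt{\rho R}+\sqrt{(t-s+1)r_s}$, which is the third bound. ∎

*Proof of Proposition 2.* Let $(x'_t)$ be a run that agrees with $(x_t)$ up to time $s$ and uses independent seeds afterwards. Fix $u\ge s$. Given the first run up to time $u$ and the second up to time $u+h$, the noises $w_u$ and $w'_{u+h}$ are independent and centered. Hence (1) gives
$$\mathbb E\|x_{u+1}-x'_{u+h+1}\|^2\le\mathbb E\|x_u-x'_{u+h}\|^2-\nu\,\mathbb E\|a_u-a'_{u+h}\|^2+c(r_u+r_{u+h}).$$
The two runs are i.i.d. given the past at time $s$, so
$$\tfrac12\mathbb E\|x_u-x'_{u+h}\|^2=D_u(h)+C^x_s(u,u+h),$$
$$\tfrac12\mathbb E\|a_u-a'_{u+h}\|^2=\tfrac12(r_u+r_{u+h})-G_u(h)+C_s^a(u,u+h).$$
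Summing over $u$ and using $C^x_s(s,s+h)=0$ proves (3). For (4), take $h=0$ and use $G_u(0)=r_u$ and $C_s^a(u,u)\ge0$. ∎

## B The lower bound

**Lemma B.1.** *$M$ is a continuous, strictly increasing bijection from $[0,1)$ onto $[1,\infty)$.*

*Proof.* Splitting the integral at $s=1/2$ gives $q_\alpha(y)\le2+ye^{-y/2}/(1-\alpha)$, so $M$ is finite. It is a supremum of convex nondecreasing functions of $\alpha$. It is therefore convex and nondecreasing, and hence continuous on $[0,1)$.

Clearly $M(0)=1$. For $\alpha>0$, the bound $s^{-\alpha}\ge1+\alpha(1-s)$ gives $q_\alpha(y)\ge1+\alpha/y-\mathcal O(e^{-y})$ as $y\to\infty$. Thus $M(\alpha)>1$, and convexity makes $M$ strictly increasing. Finally, $M(\alpha)\ge q_\alpha(1)\ge1/(e(1-\alpha))\to\infty$ as $\alpha\to1$. ∎

*Proof of Theorem 1.* Since $\rho M(\alpha)>1$, there are $y>0$ and $\delta\in(0,1)$ with
$$I:=\rho\int_\delta^1ye^{-y(1-s)}s^{-\alpha}\,ds>1.$$
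By Riemann summation and the substitution $s=m/n$,
$$m^{1-\alpha}\,\rho\sum_{m\le n\le m/\delta}\frac yn\Big(1-\frac yn\Big)^{n-m}(n+1)^{\alpha-1}\longrightarrow I\qquad(m\to\infty).\tag{7}$$
Fix an integer $m_0$ such that the left side is at least $1$ for all $m\ge m_0$, and such that $y/m_0\le\min\{1/2,\,4\nu/(1+\nu)^2\}$. For $1\le j\le T$ put $n_j=T-j+m_0$ and $\lambda_j=y/n_j$. Let $N=n_1$.

**The instance.** Identify $\mathbb R^{2T}$ with $\mathbb C^T$, with basis $e_1,\dots,e_T$, and take $x^*=-e_1$. Let $a$ multiply coordinate $j$ by a complex number $\zeta_j$ satisfying
$$|\zeta_j|^2=\lambda_j/\nu,\qquad\operatorname{Re}\zeta_j=\tfrac12(1+\nu)|\zeta_j|^2 .$$
Such a number exists by the choice of $m_0$. We have $|1-\zeta_j|^2=1-\lambda_j$, so (1) holds with equality.

At the point $x^*+x$, let $j$ be the last nonzero coordinate of $x$. If $j<T$, the oracle adds the noise $\pm\sqrt c\,\|A(x^*+x)\|\,e_{j+1}$ with a fair sign. At all other points it is exact.

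**The residual.** By induction, the last nonzero coordinate of $x_t$ is $t$. Coordinate $j\ge2$ is created at time $j$ with squared modulus $c\|a_{j-1}\|^2$, and each later step multiplies this by $1-\lambda_j$. All moduli are therefore deterministic, and
$$\|a_t\|^2=r_t=\frac{\lambda_1}\nu(1-\lambda_1)^{t-1}+\rho\sum_{j=2}^t\lambda_j(1-\lambda_j)^{t-j}r_{j-1}.\tag{8}$$
Note also that $(1-\lambda_j)^{T-j}\ge e^{-2y}$. We claim that
$$r_t\ge C_0N^{-\alpha}n_t^{\alpha-1},\qquad C_0=ye^{-2y}\delta^{1-\alpha}/\nu.\tag{9}$$
If $n_t\ge\delta N$, the first term of (8) suffices. Otherwise every integer in $[n_t,n_t/\delta]$ equals $n_j$ for some $2\le j\le t$. Then (9) follows by induction from (8) and (7) with $m=n_t$. At $t=T$, (9) is the claimed residual bound.

**The gap.** Let $n=\lceil N^{\alpha/(1+\alpha)}\rceil$, and let $\bar x$ be the projection of $x_T$ onto the coordinates with $n\le n_j\le2n$. For large $T$, (9) gives
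$$\|\bar x\|^2\ge n\,ce^{-2y}C_0N^{-\alpha}(3n)^{\alpha-1}=\Omega(1/n).$$
On these coordinates $|\zeta_j|^2=\Theta(1/n)$. Let $v$ be the unit vector obtained by applying the adjoint of $a$ to $\bar x$ and normalizing. Then $\langle a(v),x_T\rangle=\Omega(1/n)$ and $\langle a(v),v\rangle=\mathcal O(1/n)$. For a sufficiently small constant $s\in(0,1]$,
$$\gamma\operatorname{Gap}(X_T)\ge\langle a(sv),x_T-sv\rangle=\Omega(1/n).$$

**A bounded oracle.** The linear map $a^{-1}$ is $(\beta/\gamma)$-strongly monotone. Let $\mathcal B$ be the centered ball of radius $\gamma/\beta$. Define $\hat a(x)$ as the unique $u\in\mathcal B$ such that $\langle a^{-1}u-x,u'-u\rangle\ge0$ for all $u'\in\mathcal B$.

Adding these inequalities for two points shows that $\hat a$ is $(\beta/\gamma)$-cocoercive. It is bounded, and it equals $a$ on the unit ball. This ball contains the test points. It also contains every $x_t$, because $\|x_t\|$ is deterministic and $\mathbb E\|x_t\|^2\le1$. Replacing $a$ by $\hat a$ therefore makes the oracle bounded and changes neither bound. ∎

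## C The upper bounds

### C.1 Proof of Proposition 3

We prove the following claim. There is $C_*$ such that, for each $\varepsilon\in(0,1/4)$, there is $N_0$ with
$$S(\lceil\varepsilon N\rceil)\le C_*\varepsilon^\alpha S(N)\qquad\text{whenever }N_0\le N\le T.\tag{10}$$

To see that this suffices, choose $\varepsilon$ with $C_*\varepsilon^\alpha\le\varepsilon^{\alpha'}$. Iterating (10) gives $S(n)\le\varepsilon^{i\alpha'}S(T)$ whenever $\varepsilon^iT\ge\max\{n,N_0\}$. Take the largest such $i\ge0$ and use $S(T)\le1/(\nu-c)$. If there is no such $i$, then $T<N_0$ and the conclusion is trivial.

Relabel the last $N$ times as $1,\dots,N$, and write $S=S(N)$ and $\tau_t=1-t/N$. The symbols $\mathcal O$ and $o$ refer to $N\to\infty$. They may depend on $\varepsilon$, but are uniform over instances.

We use one standard fact twice. A symmetric Toeplitz matrix with nonnegative symbol is positive semidefinite, so its entrywise inner product with any Gram matrix is nonnegative.

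**Step 1: the multipliers.** Each of $|q|$, $|q'|$ and $|q|/y$ is at most $2\int(1+v^2)|k|$. By density, we may thus assume that $k$ is smooth with compact support in $(0,\infty)$, and that $\mathcal L_\alpha q\ge\rho\sup q+\sigma$ for some $\sigma>0$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[\varepsilon/2,3/4]$, nondecreasing on $[\varepsilon/2,\varepsilon]$, equal to $1$ on $[\varepsilon,1/2]$, and satisfies $|\chi'|\le8$ on $[1/2,3/4]$. Define
$$Q(\tau,\Theta)=\chi(\tau)\tau^{-\alpha}q(\nu\tau\Theta^2)=\int_0^\infty p(\tau,v)(1-\cos v\Theta)\,dv,$$
where $p(\tau,v)=\chi(\tau)\tau^{-\alpha}(\nu\tau)^{-1/2}k(v/\sqrt{\nu\tau})$. The function $p$ is nonnegative, smooth and compactly supported. With $y=\nu\tau\Theta^2$, differentiation gives
$$\begin{aligned}\frac{\partial_\tau Q}{\Theta^2}+\nu Q-c\sup_\Theta Q&=\nu\chi\tau^{-\alpha}\big(\mathcal L_\alpha q(y)-\rho\sup q\big)+\nu\chi'\tau^{1-\alpha}\frac{q(y)}y\\&\ge\nu\sigma\chi\tau^{-\alpha}-C_1,\end{aligned}\tag{11}$$
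where $C_1=4\nu\int v^2k$ does not depend on $\varepsilon$.

For integers $t$ and $h\ge0$ set
$$p_t(h)=N^{-1/2}p(\tau_t,h/\sqrt N),\qquad\dot p_t(h)=N^{-3/2}\partial_\tau p(\tau_t,h/\sqrt N).$$
These vanish unless $1\le h\le H$, for some $H=\mathcal O(\sqrt N)$. Put
$$P_t=\sum_hp_t(h),\qquad Q_t(\theta)=\sum_hp_t(h)(1-\cos h\theta),\qquad\phi_t=\max_\theta Q_t(\theta),$$
and define $\dot Q_t$ from $\dot p_t$ in the same way. Since $P_t$ is the mean of $Q_t$, we have $\phi_t\ge P_t$.

Uniformly in $t$ and $0<|\theta|\le\pi$, with $\Theta=\theta\sqrt N$,
$$Q_t(\theta)=Q(\tau_t,\Theta)+o(1),\qquad\frac{\dot Q_t(\theta)}{2(1-\cos\theta)}=\frac{\partial_\tau Q(\tau_t,\Theta)}{\Theta^2}+o(1).\tag{12}$$
Indeed, for $|\Theta|\le R$ this is uniform convergence of Riemann sums. For $|\Theta|>R$, both quotients are $\mathcal O(R^{-2})$. In that range, summation and integration by parts also show that $Q_t$ and $Q$ both equal $\int p(\tau_t,v)\,dv+\mathcal O(1/R)+o(1)$. Since $R$ is arbitrary, (12) follows.

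**Step 2: one block.** Let $B=\lceil N^{3/4}\rceil$. For large $N$ we have $H\le B$, and every time within distance $3B$ of the support of $t\mapsto(p_t,\dot p_t)$ lies in $[1,N]$. Only such times occur below.

Fix $s$ with $p_s\ne0$, and put $S_s=\sum_{u=s}^{s+2B}r_u$. Multiply (3) by $p_s(h)$, sum over $h$, and average over $s\le t<s+B$. The term $u=s+j$ on the right receives the weight $\ell_j=(B-1-j)/B$, for $0\le j<B$. Three terms need to be estimated.

*(i) The term $C_s^x$.* The symbol
$$\phi_s-Q_s(\theta)=\phi_s-P_s+\sum_hp_s(h)\c h\theta\Big|_{\c=\cos}$$
is nonnegative. Pair its Toeplitz matrix with the Gram matrix $(C^x_s(t,t'))_{s\le t,t'<s+B}$. For each $h$, this omits at most $H$ of the pairs $(t,t+h)$ with $s\le t<s+B$. By (4) and Cauchy–Schwarz, each omitted pair has $|C_s^x|\le cS_s$. Using (4) on the diagonal as well,
$$\frac1B\sum_{t=s}^{s+B-1}\sum_hp_s(h)C_s^x(t,t+h)\ge-c(\phi_s-P_s)\sum_j\ell_jr_{s+j}-\mathcal O(H/B)S_s .$$

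*(ii) The term $r_{u+h}$.* Its coefficient is negative. Since $\ell_j$ is decreasing and at most $1$,
$$\sum_j\ell_jr_{s+j+h}\ge\sum_j\ell_jr_{s+j}-\sum_{u=s}^{s+H}r_u .$$

*(iii) The term $C^a_s$.* Write $\tilde x_t=x_t-\mathbb E_sx_t$ and $\tilde a_t=a_t-\mathbb E_sa_t$. For $s\le u<s+B$ and $h\le H$,
$$\sum_{i=1}^h\tilde a_{u+i}=\tilde x_{u+1}-\tilde x_{u+h+1}+\sum_{i=1}^hw_{u+i}.$$
By (4), this has $L^2$ norm at most $3\sqrt{cS_s}$. The total variation of $h\mapsto p_s(h)$ is $\mathcal O(N^{-1/2})$, so summation by parts gives $\|\sum_hp_s(h)\tilde a_{u+h}\|_{L^2}=\mathcal O(\sqrt{S_s/N})$. Therefore
$$\Big|\sum_j\ell_j\sum_hp_s(h)C_s^a(s+j,s+j+h)\Big|\le\mathcal O\big(\sqrt{S_s/N}\big)\sum_{j<B}\sqrt{r_{s+j}}=\mathcal O\big(\sqrt{B/N}\big)S_s .$$

Combining the three estimates,
$$\sum_hp_s(h)\Big[\frac1B\sum_{j<B}D_{s+j}(h)-D_s(h)\Big]\le\sum_j\ell_j\Big[(c\phi_s-\nu P_s)r_{s+j}+\nu\sum_hp_s(h)G_{s+j}(h)\Big]+E_s.\tag{13}$$
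Since $\sum_sS_s=\mathcal O(B)S$, the errors satisfy $\sum_sE_s=\mathcal O(H+B\sqrt{B/N})\,S=o(B)S$.

**Step 3: summing the blocks.** Sum (13) over $s$ and divide by $\sum_j\ell_j=(B-1)/2$.

On the right, replace $\phi_s,P_s,p_s$ by their values at time $s+j$. The first two change by $\mathcal O(B/N)$, and each $p_s(h)$ changes by $\mathcal O(BN^{-3/2})$. Because $|G_t(h)|\le(r_t+r_{t+h})/2$, the total error is $\mathcal O(B/N)S$.

On the left we make three replacements.

- By Taylor's formula, the coefficient of $D_t(h)$ is
$$\frac2{B-1}\Big[\frac1B\sum_{j<B}p_{t-j}(h)-p_t(h)\Big]=\dot p_t(h)+\mathcal O(BN^{-5/2}).$$
Since $D_t(h)\le(h+c)\sum_{u=t}^{t+h-1}r_u$, dropping the remainder costs $\mathcal O(BN^{-5/2}H^3)S=o(S)$.

- We replace $D_t(h)$ by its drift part
$$\frac12\mathbb E\Big\|\sum_{u=t}^{t+h-1}a_u\Big\|^2=\frac12\sum_{|j|<h}\ \sum_{u=t}^{t+h-1-|j|}G_u(|j|).$$
By Cauchy–Schwarz and orthogonality of the $w_u$, the two differ by at most $(\sqrt{ch}+c/2)\sum_{u=t}^{t+h-1}r_u$. This costs $\mathcal O(N^{-3/2}H^{5/2})S=o(S)$.

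- In the resulting sum we replace $\dot p_t(h)$ by $\dot p_u(h)$. They differ by $\mathcal O(HN^{-5/2})$, so this costs $\mathcal O(H^4N^{-5/2})S=o(S)$.

We arrive at
$$\sum_t\sum_{j\in\mathbb Z}K_t(j)G_t(|j|)\le o(S),\tag{14}$$
where
$$K_t(j)=\frac12\sum_h\dot p_t(h)(h-|j|)_++(\nu P_t-c\phi_t)\mathbf 1_{j=0}-\frac\nu2p_t(|j|).$$

**Step 4: positivity.** Fejér's identity $\sum_j(h-|j|)_+\cos j\theta=(1-\cos h\theta)/(1-\cos\theta)$ shows that $K_t$ has symbol
$$\sum_jK_t(j)\cos j\theta=\frac{\dot Q_t(\theta)}{2(1-\cos\theta)}+\nu Q_t(\theta)-c\phi_t .$$
Let $\mu_t$ be its minimum over $\theta$. By (11) and (12),
$$\mu_t\ge\nu\sigma\chi(\tau_t)\tau_t^{-\alpha}-C_1-o(1).\tag{15}$$
Toeplitz positivity, applied to the Gram matrix of $a_s,\dots,a_{s+B-1}$ in $L^2$, gives
$$\sum_jK_s(j)\sum_{t=s}^{s+B-1-|j|}G_t(|j|)\ge\mu_s\sum_{t=s}^{s+B-1}r_t .$$
Sum this over $s$ and divide by $B$.

The coefficient $K_s(j)$ is $\mathcal O(1)$ for $j=0$, is $\mathcal O(N^{-1/2})$ for $0<|j|\le H$, and vanishes otherwise. The differences $K_s(j)-K_t(j)$ obey the same bounds with an extra factor $|s-t|/N$. Replacing $K_s,\mu_s$ by $K_t,\mu_t$ therefore costs $\mathcal O(B/N)S$.

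The left side then becomes $\sum_{t,j}(1-|j|/B)K_t(j)G_t(|j|)$, which differs from the sum in (14) by $\mathcal O(H/B)S$. Hence $\sum_t\mu_tr_t\le o(S)$. For large $N$, (15) now gives
$$\sum_{t:\ \varepsilon\le\tau_t\le1/2}\tau_t^{-\alpha}r_t\le C_2S,\qquad C_2=\frac{C_1+1}{\nu\sigma}.$$

**Step 5: the final window.** For large $N$, at least $\varepsilon N/2$ times satisfy $\varepsilon\le\tau_t\le2\varepsilon$. One of them has $r_t\le4C_2\varepsilon^{\alpha-1}S/N$. Applying the last bound of (2) from this time onward,
$$S(\lceil\varepsilon N\rceil)\le\frac{3\varepsilon N\,r_t}{(1-\sqrt\rho)^2}\le\frac{12C_2}{(1-\sqrt\rho)^2}\,\varepsilon^\alpha S .$$
The constant does not depend on $\varepsilon$, which proves (10). ∎

### C.2 Proof of Proposition 4

A change of variables gives
$$y^{-\alpha}q_\alpha(y)=\int_0^ye^{-(y-s)}s^{-\alpha}\,ds.\tag{16}$$
Differentiating this identity shows that $\mathcal L_\alpha q_\alpha=1$.

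**The case $\alpha\ge1/2$.** Put $W=\sqrt{4\eta\Gamma}$ and $P=1/(2\eta b(1-\alpha))$. Then (5) holds with $k$ equal to $P$ times the density of $W$. Since $W$ has Gaussian tails, we may expand
$$\tilde q_\alpha(y)=P\sum_{n\ge1}\frac{(-1)^{n-1}\,\mathbb EW^{2n}}{(2n)!}\,y^n,\qquad\mathbb EW^{2n+2}=4\eta(n+b)\,\mathbb EW^{2n}.$$
The parameters in (6) satisfy
$$(2n+1)(2n+2)-4\eta(n+1-\alpha)(n+b)=4(1-\eta)(n-1)(n-2).$$
Indeed, the leading coefficients agree and the left side vanishes at $n=1$ and $n=2$. Comparing coefficients therefore gives
$$\mathcal L_\alpha\tilde q_\alpha(y)=1+(1-\eta)P\;\mathbb E\,\frac{\Psi(W\sqrt y)}{W^2y},$$
where
$$\Psi(x)=\sum_{n\ge3}(-1)^{n-1}\frac{4(n-1)(n-2)}{(2n+2)!}\,x^{2n+2}=(24-x^2)\cos x+9x\sin x+4x^2-24 .$$

We check that $\Psi(x)\ge0$ for $x\ge0$. The absolute ratio of consecutive terms of the series is at most $x^2/30$. For $x^2\le30$ the series is thus alternating with nonincreasing terms, and its sum is nonnegative. For $x^2\ge24$, the closed form gives $\Psi(x)\ge3x^2-9x\ge0$.

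Moreover,
$$1-\eta=\frac{\alpha(2\alpha-1)}{2(2-\alpha)(3-\alpha)}\ge0,$$
so $\mathcal L_\alpha\tilde q_\alpha\ge1$, with equality when $\alpha=1/2$. The equation $\mathcal L_{1/2}q=1$ has a unique power series solution vanishing at $0$. Hence $\tilde q_{1/2}=q_{1/2}$.

**The case $\alpha<1/2$.** The function $s^{-\alpha}$ is the convolution of $s^{-1/2}$ and $s^{-1/2-\alpha}$, divided by the beta function $\mathrm B(1/2,1/2-\alpha)$. By (16) and associativity of convolution,
$$q_\alpha(y)=\mathbb E\,q_{1/2}(Zy),\qquad Z\sim\operatorname{Beta}(1/2,\,1/2-\alpha).$$
Let $W$ be the variable above for $\alpha=1/2$, where $P=1$, and take it independent of $Z$. Then (5) holds with $k$ equal to the density of $W\sqrt Z$. ∎

### C.3 Proof of Theorem 2

We first show that, in both cases of the theorem,
$$S(n)=\mathcal O\big((n/T)^\alpha\big)\qquad(1\le n\le T).\tag{17}$$

**General operators.** If $\alpha<\tilde\kappa$, choose $\alpha''>\alpha$ with $\rho\tilde M(\alpha'')<1$. Propositions 3 and 4, applied with the exponent $\alpha''$, give (17).

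**Affine operators.** Here $a$ is linear, and (CC) says that $J=I-(1+\nu)a$ is a contraction. Sz.-Nagy's theorem [14] states that a Hilbert space contraction $J$ has a unitary dilation $U$ on a larger space, such that $J^j$ is the compression of $U^j$ for all $j\ge0$. After complexification, this gives $\|f(J)x\|\le\|f(U)x\|$ for every polynomial $f$.

If $|z|=1$ and $\zeta=(1-z)/(1+\nu)$, then $|1-\zeta|^2=1-\lambda$ with $\lambda=\nu|\zeta|^2\in[0,1]$. The spectral theorem for $U$ therefore gives
$$\sum_{j<n}(n-j)^{-\alpha}\|a\Phi^jx\|^2\le\frac{\|x\|^2}\nu\sup_{0<\lambda<1}\sum_{j<n}\lambda(1-\lambda)^j(n-j)^{-\alpha}\le\frac{M(\alpha)}\nu\,n^{-\alpha}\|x\|^2.\tag{18}$$
For the last step, write $1-\lambda=e^{-y}$. Then $\lambda(1-\lambda)^j=\int_j^{j+1}ye^{-yv}dv$, so the sum is at most $\int_0^nye^{-yv}(n-v)^{-\alpha}dv=n^{-\alpha}q_\alpha(ny)$.

Let $\alpha<\kappa$. Choose an integer $m_0\ge1$ with $\varrho:=\rho M(\alpha)(1+1/m_0)^\alpha<1$, and set $v_t=(T-t+m_0)^{-\alpha}$. In the decomposition
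$$a_t=a\Phi^{t-1}x_1+\sum_{s<t}a\Phi^{t-1-s}w_s,$$
the terms are orthogonal in $L^2$. Applying (18) to $x_1$ and to each $w_s$ gives
$$\sum_{t\le T}v_tr_t\le\frac{M(\alpha)}\nu\Big(v_1+c\sum_{s<T}v_{s+1}r_s\Big)\le\frac{M(\alpha)}\nu T^{-\alpha}+\varrho\sum_{t\le T}v_tr_t .$$
Hence $\sum_tv_tr_t=\mathcal O(T^{-\alpha})$, which implies (17).

**The two merit functions.** The residual bound is (17) with $n=1$.

For the gap, choose $s\in(T-n,T]$ with $r_s\le S(n)/n$, and let $z=\Phi^{T-s}(x_s)$. The map $a$ is $\frac12$-cocoercive, since $\beta/\gamma>1/2$. For $\|x\|\le1$ we thus have
$$\begin{aligned}\langle a(x),x_T-x\rangle&\le\langle a(z),x_T-x\rangle+\langle a(x)-a(z),x_T-z\rangle-\tfrac12\|a(x)-a(z)\|^2\\&\le\|a(z)\|\,(\|x_T\|+1)+\tfrac12\|x_T-z\|^2 .\end{aligned}$$
By Proposition 1 and Cauchy–Schwarz,
$$\gamma\,\mathbb E\operatorname{Gap}(X_T)\le2\sqrt{S(n)/n}+\tfrac c2S(n).$$
For $n=\lceil T^{\alpha/(1+\alpha)}\rceil$, both terms are $\mathcal O(T^{-\alpha/(1+\alpha)})$ by (17).

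**The exponents.** Since $\tilde M=M$ on $(0,1/2]$, we have $\tilde\kappa\ge\min\{\kappa,1/2\}$. Theorem 1 and the upper bound just proved force $\tilde\kappa\le\kappa$. ∎

## D Adaptive analysis

*Proof of Theorem 3.* Let $L=1/\beta$ and $x^*=\delta$, where $\delta>0$ will be small. Let $A(x)$ be $L(x-\delta)$ clipped to $[-1,1]$. This operator is bounded and $\beta$-cocoercive. Write $e_t=X_t-\delta$.

Each answer of the oracle has the form $\xi A(x)$, where $\xi$ takes two values and has mean $1$ and variance at most $c$. We first let the law of $\xi$ depend on the history, and remove this dependence afterwards.

**Two modes.** For DA, let $1-L\xi=\pm m$ with probabilities $\frac12\big(1\pm(1-L)/m\big)$. This law is admissible whenever
$$|1-L|<m\le\sqrt{(1-L)^2+cL^2}.$$
The condition $1<2\beta<1+c$ places $1$ in the interior of this range. Fix two nondegenerate closed intervals of values of $m$ within it: one below $1$ (the *quiet* mode) and one above $1$ (the *loud* mode).

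For DE and OptDA, let $\xi=1\pm\sigma$ with a fair sign. The quiet mode has $\sigma\in[0.005,0.01]$, and the loud mode has $\sigma\in[69,70]$. The query of DE at $X_t$ is always quiet.

We will show that, for small $\delta$, there are constants $0<k_1<k_2<1<k_3<k_4$ such that
$$|e_{t+1}/e_t|\in[k_1,k_2]\ \text{ in quiet mode},\qquad|e_{t+1}/e_t|\in[k_3,k_4]\ \text{ in loud mode}.\tag{19}$$
For DA, these intervals are slight enlargements of the two intervals for $m$. For DE and OptDA, they are $[0.69,0.96]$ and $[2,23]$.

By changing finitely many terms and rescaling, we may assume that $\pi_1=1$ and $k_2\le\pi_{t+1}/\pi_t\le k_3$ for all $t$. We answer the query at $X_{t+1/2}$ in loud mode exactly when $|e_t|<\delta\pi_t$. Under (19), the ratio $|e_t|/(\delta\pi_t)$ cannot decrease when it is below $1$, and cannot increase otherwise. It starts at $1$, so
$$k_1/k_3\le|e_t|/(\delta\pi_t)\le k_4/k_2.\tag{20}$$

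**Proof of (19).** We argue by induction on $t$, with constants independent of $t$ and $\delta$. Suppose that (19) holds before time $t$. Then (20) holds up to time $t$. Moreover, $V_j$ and $V_{j+1/2}$ are $\mathcal O(|e_j|)$ for $j\le t$, and all queries lie in the linear part of $A$.

Square-summability of $\pi$ gives $\gamma_{t+1}=1-\mathcal O(\delta^2)$. We also have $\gamma_{t+1}/\gamma_t=1-\mathcal O(e_t^2)$ and $X_t=\mathcal O(\delta)$. Since $X_{t+1}=(\gamma_{t+1}/\gamma_t)(X_t-\gamma_tV_{t+1/2})$, it follows that
$$e_{t+1/2}=e_t-V_t+\mathcal O(\delta^2|e_t|),\qquad e_{t+1}=e_t-V_{t+1/2}+\mathcal O(\delta^2|e_t|).$$
With $\theta_t=e_{t+1/2}/e_t$, this gives
$$e_{t+1}/e_t=1-L\xi\theta_t+\mathcal O(\delta^2).$$

For DA we have $\theta_t=1$, and (19) follows. For the other two methods, $\theta_t\in[1/2,3]$:

- For DE, $|\theta_t-0.9|\le0.001+\mathcal O(\delta^2)$.
- For OptDA, $\theta_1=1$ and $\theta_t=2-e_{t-1}/e_t+\mathcal O(\delta^2)$ for $t\ge2$. After a quiet step, $e_{t-1}/e_t\in[1,1.45]$; the sign is part of the induction. After a loud step, $|e_{t-1}/e_t|\le1/2$.

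Consequently $L\xi\theta_t\in[0.0495,0.303]$ in quiet mode, and $|L\xi\theta_t|\in[3.4,21.3]$ in loud mode. For small $\delta$ this proves (19), with a positive ratio in quiet mode.

**Removing the history.** Given the history, the next query point is a strictly decreasing function of the current answer $v=\mathcal O(\delta)$. Indeed, it equals $X_t-\gamma_tv$, or $\gamma_{t+1}(Y_t-v)$, or $\gamma_{t+1}(Y_t-2v)$. Here $Y_t=\mathcal O(\delta)$ and $\partial\gamma_{t+1}/\partial v=\mathcal O(\delta)$.

At each query we have $A\neq0$. The two values of $\xi$ are distinct, and each is strictly monotone in the free parameter $m$ or $\sigma$.

Traverse the binary tree of histories in breadth-first order. At each node, choose the parameter within the prescribed mode so that both successor queries differ from all query points created so far. This excludes only finitely many parameter values. Distinct histories then have distinct query points.

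The law of $\xi$ is therefore a function of the query point on a countable set. Outside this set we take $\xi=1$. Sampling $\xi$ from a uniform seed on $[0,1]$ gives a bounded measurable oracle $g(x;\omega)$ that generates the process analyzed above.

**Conclusion.** The bounds on $|A(X_t)|=L|e_t|$ follow from (20). The function $x\mapsto A(x)(X_t-x)$ is maximized midway between $x^*$ and $X_t$, so $\operatorname{Gap}(X_t)=Le_t^2/4=\beta|A(X_t)|^2/4$.

Finally, given $\varepsilon_t\to0$, choose increasing times $t_i$ with $\varepsilon_{t_i}\le4^{-i}$, and set
$$\pi_t=\sum_{i\ge1}2^{-i}e^{-|t-t_i|/i}.$$
The $i$-th summand has $\ell^2$ norm $\mathcal O(2^{-i}\sqrt i)$, so $\pi$ is square-summable. For each $I$, the first $I$ summands are negligible relative to summand $I+1$ as $t\to\infty$. The remaining summands have consecutive ratios in $[e^{-1/I},e^{1/I}]$. Hence $\pi_{t+1}/\pi_t\to1$. Since $\pi_{t_i}/\varepsilon_{t_i}\ge2^i$, the last assertion of the theorem follows. ∎
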